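# Controller order and the matched-time ratio for 2D discrete switched systems under asynchronous linear feedback

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Xiang stabilize uncertain 2D switched Roesser systems under asynchronous switching by requiring a large ratio of matched to mismatched time. We ask how far this ratio can be lowered by linear dynamic controllers whose matrices depend only on the delayed mode. From a loop in a finite simplicial complex we construct a two-input plant. The least order of a controller that improves their ratio by more than an additive constant, as we prescribe it, is bounded below and above by powers of the filling area of the loop, up to the plant dimension. A controller of that polynomial size removes the ratio condition altogether. Consequently the required order has no computable bound, and no algorithm distinguishes an optimal ratio of zero from an arbitrarily large one. Within this class of controllers, no terminating design method improves their matrix inequality bound by a factor $1+\varepsilon$ on all plants whose optimal ratio is zero. These conclusions hold with a fixed, large number of modes.

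## 1. Introduction

The Roesser model [1] describes processes whose state propagates in two directions. When such a process switches between modes, the controller usually learns of a switch late, and for a while it acts on the wrong subsystem. The usual remedy combines an average dwell time [2] with a lower bound on the ratio of stable to unstable operating time [3].

Huang and Xiang [4] carried this out for uncertain Roesser systems that switch along the lines $i+j=\text{const}$; see also [5]. If a Lyapunov function contracts by $\alpha<1$ in matched steps and expands by at most $\beta>1$ in mismatched steps, their static gains work for every ratio above $\ln\beta/\ln(1/\alpha)$. They remark that the result leaves room for improvement. Two routes suggest themselves. One is to use richer Lyapunov functions, for which converse theorems exist in 1D [6]. The other is to give the controller memory, which is known to help when one controller faces several plants [7].

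Known negative results do not measure what these routes can achieve. Boundedness of matrix products is undecidable [8], but their exponential growth rate can be approximated to any accuracy. Static design problems are NP-hard [9–11], but decidable. Simultaneous stabilizability of three plants has no test by finitely many rational operations and sign checks [12], but this does not exclude an algorithm. We know of no earlier lower bound on the order needed to reduce the ratio, and of no inapproximability result for it.

We consider all finite-order linear Roesser controllers whose matrices depend only on the delayed mode. Given an edge loop $\gamma$ in a fixed complex and an integer $\rho\ge3$, we construct a plant with $n$ states on which the conditions of [4] certify every ratio above $\rho+b$, where $b$ does not depend on $\rho$. If $\nu$ is the least order of a controller that works with ratio $\rho$, and $a(\gamma)$ is the filling area of $\gamma$, then
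$$(a(\gamma)/c)^{1/3}-n\ \le\ \nu\ \le\ a(\gamma)^c .$$
The upper bound is achieved by a controller that needs no ratio condition. If the loop is not contractible, no order suffices. The unsolvability of the word problem then shows that the bound of [4] cannot be improved by a factor $1+\varepsilon$, in the worst case, by any terminating algorithm.

Several ideas have precedents. Obstructions at real values of the frequency variable go back to parity interlacing [13]. Topological obstructions for multidimensional plants appear in [14], and a non-simply-connected set of robust gains appears in [15]. Auxiliary plants are used to constrain a gain in [9]. That unsolvable topological problems force polynomials of non-recursive degree is an idea of Nabutovsky [16].

Section 2 states the problem. Section 3 gives the construction and the main theorem, Section 4 gives examples, and Section 5 concludes.

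**Notations**: $\|\cdot\|$ is the Euclidean or spectral norm, and $e_1,e_2$ are the first two unit vectors. The variables $z=(z_1,z_2)$ stand for unit delays in $i$ and $j$. The letter $c$ denotes positive constants that depend only on the fixed complex and may change from line to line.

## 2. Problem formulation and preliminaries

Write $x=(x^h,x^v)\in R^n$, $x^+=(x^h(i+1,j),\,x^v(i,j+1))$ and $m=i+j$. The plant is
$$x^+=\big(A^{\sigma(m)}+H^{\sigma(m)}F(i,j)E_1^{\sigma(m)}\big)x+\big(B^{\sigma(m)}+H^{\sigma(m)}F(i,j)E_3^{\sigma(m)}\big)u,\tag{1}$$
where $i,j\ge0$, the signal $\sigma$ takes $N$ values, and the unknown real matrices $F(i,j)$ satisfy $F^TF\le I$. A controller of order $\nu$ is a real Roesser system
$$\eta^+=A_c^{\sigma'(m)}\eta+B_c^{\sigma'(m)}x,\qquad u=C_c^{\sigma'(m)}\eta+K^{\sigma'(m)}x,\qquad \eta=(\eta^h,\eta^v)\in R^\nu .\tag{2}$$

The signal $\sigma$ switches at $m_1<m_2<\cdots$. The signal $\sigma'$ follows at $m_\kappa+\Delta m_\kappa$, where $0\le\Delta m_\kappa<\inf(m_{\kappa+1}-m_\kappa)$. Let $T^-(D_0,D)$ and $T^+(D_0,D)$ count the $m\in[D_0,D)$ with $\sigma'(m)=\sigma(m)$ and with $\sigma'(m)\ne\sigma(m)$, respectively.

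**Remark 1** System (1) is the model of [4] with zero delay matrices, so our examples belong to that model. The controller of [4] is the case $\nu=0$.

**Definition 1** The signal $\sigma$ has average dwell time $\tau_a$ and chatter bound $N_0$ if every interval of length $\ell$ contains at most $N_0+\ell/\tau_a$ switches.

**Definition 2** Controller (2) *tolerates the ratio* $\rho\ge0$ if there is $\tau_a$ with the following property. For each $N_0$ there are $c_1,c_2>0$ such that
$$\sum_{i+j=D}\|(x,\eta)(i,j)\|^2\le c_1e^{-c_2(D-D_0)}\sum_{i+j=D_0}\|(x,\eta)(i,j)\|^2\qquad(D\ge D_0)$$
for all $F$ and all boundary values that vanish for $i+j>D_0$, whenever $\sigma$ satisfies Definition 1 and
$$T^-(D_0,D)\ge\rho\,T^+(D_0,D)\quad\text{for all }D\ge D_0.\tag{3}$$
The *optimal ratio* $\rho^*$ is the infimum of the ratios tolerated by controllers (2) of any order.

Let $\hat A_{kl}$ be the uncertain closed-loop matrix of mode $k$ under $u=K^lx$.

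**Lemma 1** [4, Corollary 1] Suppose there are $0<\alpha<1<\beta$, gains $K^l$ and matrices $P_{kl}=diag\{P^h_{kl},P^v_{kl}\}>0$ such that, for all $F$,
$$\hat A_{kk}^TP_{kk}\hat A_{kk}<\alpha P_{kk},\qquad \hat A_{kl}^TP_{kl}\hat A_{kl}<\beta P_{kl}\quad(k\ne l).\tag{4}$$
Then these gains tolerate every ratio greater than $\ln\beta/\ln(1/\alpha)$.

By Lemmas 1 and 2 of [4], condition (4) is equivalent to the matrix inequalities (42)–(43) of that paper. Let $\rho_{\rm LMI}$ be the infimum of $\ln\beta/\ln(1/\alpha)$ over all solutions of (4). Then $\rho^*\le\rho_{\rm LMI}$.

Fix a finite simplicial complex $\mathcal K$ of dimension at most two, with vertex set $V$ and base vertex $v_0$. We realize it in $R^V$ by identifying vertices with unit vectors.

**Definition 3** An *edge loop* of length $L$ is a sequence $\gamma=(v_0,v_1,\dots,v_L=v_0)$ in which consecutive vertices are equal or adjacent. A *move* replaces consecutive terms $(v,v',v'')$ by $(v,v'')$, or conversely, when $\{v,v',v''\}$ is a simplex; repetitions are allowed. The *filling area* $a(\gamma)$ is the least number of moves that turn $\gamma$ into $(v_0,v_0)$, and is $\infty$ if this is impossible.

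We take $L\ge3$, so that $a(\gamma)\ge L-1\ge2$.

**Lemma 2** [17, Chapters 11–12] The area $a(\gamma)$ is finite exactly when $\gamma$ is contractible. By the Novikov–Boone theorem, there is a complex $\mathcal K$ for which no algorithm decides whether $a(\gamma)<\infty$.

## 3. Main results

### 3.1. Loops and polynomial equations

We first encode $\gamma$ in a polynomial equation whose solutions have degree polynomially related to $a(\gamma)$.

Put $\zeta=(z_1^2,z_2^2)$, $o=(3/8,3/8)$ and $\operatorname{rad}\zeta=8\|\zeta-o\|_\infty$. The curve $\Gamma=\{\operatorname{rad}\zeta=1\}$ bounds the square $[1/4,1/2]^2$. Divide $\Gamma$ into $L$ equal arcs, counterclockwise from $(1/4,1/4)$, and map them at constant speed onto the successive edges of $\gamma$. Extend this map to be constant on rays from $o$, and call it $\bar\gamma=(\bar\gamma_v)_{v\in V}$. Note that $\bar\gamma(0)=v_0$.

The function
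$$h_v=\min\{1,\ -1+4|\operatorname{rad}\zeta-1|+10\bar\gamma_v\},\qquad h_v(o)=1,$$
is $cL$-Lipschitz and is rational at rational points. Let $g_v$ be its Bernstein polynomial on $[0,1]^2$, of degree $cL^2$ in each variable, chosen so that $|g_v-h_v|\le1/2$. Then $g_v$ has rational coefficients, and on $[0,1]^2$
$$\begin{gathered}|g_v|\le1,\qquad g_v(0)=1,\qquad g_v\le-\tfrac12\ \text{ on }\Gamma\cap\{\bar\gamma_v=0\},\\ g_v\ge\tfrac12\ \text{ on }\{\operatorname{rad}\zeta\le\tfrac12\}\cup\{\bar\gamma_v\ge\tfrac15\}.\end{gathered}\tag{5}$$

Introduce parameters $p=(\zeta,g)\in R^2\times R^V$ and unknowns $t=(y,w,s)\in R^V\times R^V\times R^4$. With $\delta=1/(2|V|)$ and $M_0=8\delta^{-|V|-2}$, define
$$\Psi=\Big(\sum_vy_v^2-1\Big)^2+\sum_{U}\prod_{v\in U}y_v^2+\sum_v(g_vy_v^2-w_v^2)^2,$$
$$\Lambda=s_0^2+(1-\zeta_1)s_1^2+(1-\zeta_2)s_2^2+(1-\zeta_1)(1-\zeta_2)s_3^2,$$
$$\Phi(p,t)=M_0\Psi+\Lambda-1,$$
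where $U$ runs over the nonempty subsets of $V$ that are not simplices. The polynomial $\Phi$ depends only on $\mathcal K$. The loop enters through the polynomial map $p(z)=(\zeta,g(\zeta))$.

This map sends $S=[0,1/\sqrt2]^2$ into $\Pi=[0,1/2]^2\times[-1,1]^V$, and $p^0=p(0)$ does not depend on $\gamma$. Let $t^0$ be given by $y=w=v_0$ and $s=(1,0,0,0)$. Then $\Phi(p^0,t^0)=0$.

Suppose $p\in\Pi$ and $\Phi(p,t)\le1$. Then $0\le\Lambda\le2$ and $\Psi\le\delta^{|V|+2}/4$, so such pairs $(p,t)$ form a compact set. Moreover, the three terms of $\Psi$ show, in order, that
$$V(y):=\{v:y_v^2>\delta\}\ \text{ is nonempty, is a simplex, and contains no }v\text{ with }g_v\le-\tfrac12.\tag{6}$$

For a smooth function $f$ of $\zeta\in[0,1]^2$, substitute $\zeta_l=\sin^2(\theta_l/2)$, expand $f=\sum f_{ij}\cos i\theta_1\cos j\theta_2$, and put $\|f\|_1=\sum|f_{ij}|$. This norm is submultiplicative and dominates the maximum norm. The next lemma is a two-variable version, near the constant 1, of the Fejér–Riesz and Markov–Lukács representations. It matters that the number of squares does not grow with the degree.

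**Lemma 3** Let $f(\zeta)$ be a real polynomial of degree at most $d$ in each variable, with $f(0)=0$ and $\|f\|_1\le3/4$. Then $1+f=\Lambda$ for some real polynomials $s_0(z),\dots,s_3(z)$ of degree at most $2d$ in each variable, with $s(0)=(1,0,0,0)$.

**Proof** For a real array $\lambda=(\lambda_{ij})_{0\le i,j\le d}$, put $\hat\lambda=\sum\lambda_{ij}e^{\sqrt{-1}(i\theta_1+j\theta_2)}$. Average $|1+\hat\lambda|^2-1$ over the four points $(\pm\theta_1,\pm\theta_2)$. The result has cosine coefficients $2\lambda+Q(\lambda)$, where
$$Q(\lambda)_{ij}=\sum_{|i'-i''|=i,\ |j'-j''|=j}\lambda_{i'j'}\lambda_{i''j''},\qquad\|Q(\lambda)\|_1\le\|\lambda\|_1^2 .$$
The map $\lambda\mapsto(f-Q(\lambda))/2$ sends the ball $\|\lambda\|_1\le1/2$ into itself. By Brouwer's theorem it has a fixed point, and for this $\lambda$ the average of $|1+\hat\lambda|^2$ is $1+f$.

Put $z_l=\sin(\theta_l/2)$. Then $\cos i\theta_l$ is an even polynomial in $z_l$, and $\sin i\theta_l$ is $\cos(\theta_l/2)$ times an odd polynomial in $z_l$. Both polynomials have degree at most $2i$. Hence
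$$1+\hat\lambda=s_0+\sqrt{-1}\,\big(s_1\cos\tfrac{\theta_1}2+s_2\cos\tfrac{\theta_2}2\big)-s_3\cos\tfrac{\theta_1}2\cos\tfrac{\theta_2}2$$
with real polynomials $s_0,\dots,s_3$. The four terms have distinct parities in $(\theta_1,\theta_2)$, so the cross terms vanish on averaging and $1+f=\Lambda$. By parity, $s_1,s_2,s_3$ vanish at $0$. Finally, $s_0(0)^2=1$ and $s_0(0)\ge1/2$, so $s_0(0)=1$. ∎

**Lemma 4** If $a=a(\gamma)<\infty$, there is a real polynomial map $t(z)$ of degree at most $a^c$ with $t(0)=t^0$ and $\Phi(p(z),t(z))\equiv0$.

**Proof** Every loop in a shortest sequence of moves has length at most $a+1$. Parametrize each loop on $[0,1]$, giving equal time to its edges. A move is realized by linearly interpolating two parametrizations of the shorter loop and then applying a straight-line homotopy inside one simplex. Both steps fix the base point and are $ca$-Lipschitz.

Place these $a$ homotopies one after another in the annulus $1/4\le\operatorname{rad}\zeta\le1/2$. We obtain a map $\varphi:R^2\to\mathcal K$ that equals $\bar\gamma$ outside the annulus and $v_0$ inside it, with a Lipschitz constant $1\le\ell\le ca^2$.

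Let $\tilde y_v$ be the mollification of $\max\{\varphi_v-1/4,0\}$ at radius $1/(20\ell)$. Its support lies in $\{\varphi_v\ge1/5\}$. At each point some $\varphi_v$ is at least $1/3$, so $\|\tilde y\|\ge1/30$. Put $y=\tilde y/\|\tilde y\|$.

By (5), $g_v\ge1/2$ on the support of $y_v$ in $[0,1]^2$. Hence $w_v=y_v\sqrt{g_v}$, extended by zero, is smooth on that square. By construction,
$$\Psi(g,y,w)\equiv0,\qquad y(0)=w(0)=v_0 .$$

The derivatives of $g,y,w$ up to order four are at most $a^c$; for $g$ this is Markov's inequality. Integration by parts bounds their cosine coefficients by $a^c(1+i)^{-2}(1+j)^{-2}$. In particular, their norms $\|\cdot\|_1$ are at most $a^c$.

Truncate $y$ and $w$ at degree $d$, and adjust the constant terms to restore the values at $0$. This gives polynomials $y',w'$ within $a^c/d$ of $y,w$ in $\|\cdot\|_1$. By submultiplicativity, $f=-M_0\Psi(g,y',w')$ satisfies $\|f\|_1\le a^c/d$, and $f(0)=0$. Take $d$ to be a sufficiently large fixed power of $a$ and apply Lemma 3. Then $t=(y',w',s)$ has the required properties. ∎

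The converse holds even for approximate rational solutions.

**Lemma 5** Let $t(z)$ be continuous on $S$, with $\Phi(p(z),t(z))\le1$ there. Suppose its components are rational functions whose numerators and common denominator have degree at most $d$, where $d\ge L$. Then $a(\gamma)\le cd^3$.

**Proof** The map $z\mapsto\zeta$ takes $S'=[1/2,1/\sqrt2]^2$ homeomorphically onto the square bounded by $\Gamma$. Let $f$ be the product of the common denominator, the numerators of those $y_v^2-\delta$ that are not identically zero, and the equations of the two horizontal sides of $S'$. Then $\deg f\le cd$.

Cylindrical decomposition [18, Chapter 5] gives at most $cd^2$ vertical lines with the following property. In each open strip between them, the zero set of $f$ consists of at most $cd$ disjoint graphs of continuous semialgebraic functions. (The lines lie over the zeros of the leading coefficient and the discriminant, in $z_2$, of the squarefree part of $f$.) Add the vertical sides of $S'$ and the verticals through the $L$ division points of $\partial S'$.

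The graphs lying in $S'$ extend continuously to both ends of their strips. They cut $S'$ into cells, each bounded by a lower arc, an upper arc and two possibly degenerate vertical segments. Taking the endpoints of the arcs and the division points as nodes, we get a planar graph with at most $cd^3$ edges.

Label each node $z$ by an element of $V(y(z))$. This set is constant on the interior of a cell, because $f\ne0$ there. By continuity, that constant set contains the labels of all nodes on the boundary of the cell. By (6), these labels lie in one simplex.

Two edge paths in one simplex with the same endpoints can be exchanged using at most as many moves as their total length. Start with the path along the left and top sides of $S'$. Process the strips from left to right, and the cells of each strip from top to bottom. At each cell, replace its left side and upper arc by its lower arc and right side. After at most $cd^3$ moves we reach the path along the bottom and right sides. A path followed by its reverse contracts in two moves per edge. Hence the loop of labels around $\partial S'$ has area at most $cd^3$.

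By (5) and (6), a label $v$ on $\partial S'$ satisfies $\bar\gamma_v\ne0$. Thus the $k$-th division point has label $v_k$, and the labels on the preceding arc belong to $\{v_{k-1},v_k\}$. The boundary loop is therefore obtained from $\gamma$ by at most $cd^3$ further moves. ∎

### 3.2. Determinant conditions

A bound on the growth of a closed loop says only that a determinant has no zeros. The next lemma uses such conditions to impose the equation $\Phi=0$ approximately.

**Lemma 6** There are integers $q,N$ and, for $1\le k\le N-1$, rational $2q\times2$ matrices $G_k$ and $2\times2q$ matrices $Y_k(p)$, linear in $p-p^0$ with rational coefficients. They depend only on $\mathcal K$, satisfy $G_1=0$ and $Y_1=0$, and the determinants
$$\chi_k(p,X)=\det\big(I-(X+Y_k(p))G_k\big)$$
have the following properties.

**(i)** If $a(\gamma)<\infty$, there is a real polynomial matrix $X(z)$ of degree at most $a(\gamma)^c$, with $X(0)=0$, such that $\chi_k(p(z),X(z))\equiv1$ for all $k$.

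**(ii)** Let $X(z)$ be a real rational matrix whose numerators and common denominator have degree at most $d$, where $d\ge L$. If $X$ is continuous on $S$, $X(0)=0$, and no $\chi_k(p(z),X(z))$ vanishes on $S$, then $a(\gamma)\le cd^3$.

**Proof** Expand $\Phi$ in $(p-p^0,t-t^0)$; there is no constant term. Introduce variables $\omega_1,\dots,\omega_q$ for the nonconstant monomials of degree at most $\deg\Phi$. Then $\Phi=0$ is equivalent to a finite system of equations of two kinds:
$$\omega_l=p_{l'}-p^0_{l'},\qquad\qquad f_1(\omega)+f_2(\omega)f_3(\omega)=0,\tag{7}$$
with rational linear forms $f_1,f_2,f_3$. The first kind fixes the parameters. The second kind expresses each higher monomial as a product of two lower ones, and includes the linear equation $\Phi=0$.

Write $X=[X_1\ \cdots\ X_q]$ with $2\times2$ blocks $X_l=XJ_l$, where $J_l$ selects a block. For $f=\sum f^{(l)}\omega_l$, put $J(f)=\sum f^{(l)}J_l$. For a real number $\mu$, consider three kinds of pairs $(G,Y)$.

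1. For each $l$, take $Y=0$ and $G=\mu J_l\mathcal N$, where $\mathcal N$ is $e_1e_2^T$, $e_2e_1^T$ or $(e_1-e_2)(e_1+e_2)^T$. Then $\chi=1-\mu\operatorname{tr}(X_l\mathcal N)$. The three traces vanish exactly when $X_l$ is a multiple of $I$.

2. For an equation of the first kind, take $G=\mu J_le_1e_1^T$ and $Y=-(p_{l'}-p_{l'}^0)J_l^T$. Then $\chi=1-\mu\big((X_l)_{11}-p_{l'}+p^0_{l'}\big)$.

3. For an equation of the second kind, take $Y=0$ and $G=\big[\mu(J(f_1)e_1+J(f_3)e_2)\ \ \ J(f_2)e_1\big]$. When $X_l=\omega_lI$ for all $l$,
$$\chi=\det\begin{bmatrix}1-\mu f_1&-f_2\\-\mu f_3&1\end{bmatrix}=1-\mu(f_1+f_2f_3).$$

For arbitrary $X$, each determinant has the form $\chi'-\mu\chi''$, with $\chi',\chi''$ polynomial in $(p,X)$. All the $\chi''$ vanish exactly when $X_l=\omega_lI$ for a solution $\omega$ of (7), and then every determinant equals 1.

Let $\mathcal Z$ be this common zero set, restricted to $p\in\Pi$. It contains $(p^0,0)$, and it is compact because $\{(p,t):p\in\Pi,\ \Phi=0\}$ is compact. Choose $r_0$ with $\|X\|<r_0$ on $\mathcal Z$. Define $t(X)-t^0$ to be the vector of $(1,1)$ entries of the blocks belonging to the components of $t-t^0$. The compact set
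$$\mathcal C=\{(p,X):p\in\Pi,\ \|X\|=r_0\}\ \cup\ \{(p,X):p\in\Pi,\ \|X\|\le r_0,\ \Phi(p,t(X))\ge1\}$$
does not meet $\mathcal Z$. On $\mathcal C$ the $\chi'$ are bounded and $\max|\chi''|$ is bounded away from zero. So there is an integer $M$ such that, at each point of $\mathcal C$, some determinant with $\mu=\pm M$ is negative. Our list consists of the zero pair and all the above pairs with $\mu=\pm M$.

For (i), evaluate the monomials on the solution of Lemma 4 and put $X_l=\omega_lI$.

For (ii), each $\chi_k$ equals 1 at $z=0$ and is therefore positive on $S$. Hence $(p(z),X(z))$ avoids $\mathcal C$. Since $S$ is connected, $\|X(z)\|<r_0$ throughout, and so $\Phi(p(z),t(X(z)))<1$. Lemma 5 applies. ∎

### 3.3. Plant construction and controller order

Write $Y_k(z)$ for $Y_k(p(z))$. These polynomial matrices vanish at $0$. Choose $d_0$, with $L\le d_0\le cL^2$, that bounds their degree in each variable.

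A *register* for a signal $\xi\in R^{2q}$ has the horizontal states $\xi(i-i',j-j')$, for $1\le i'\le d_0$ and $0\le j'\le d_0$, and the vertical states $\xi(i,j-j')$, for $1\le j'\le d_0$. It is a Roesser system with zero-one matrices $A_s,B_s$. Each entry is fed by an entry whose total delay $i'+j'$ is smaller by one, or by $\xi$ itself.

Given an integer $\rho\ge3$, put $R=2^{\rho+1}$ and use the amplified register
$$\tilde x^+=R(A_s\tilde x+B_s\xi).\tag{8}$$
After the initial values have been flushed, its entries are $R^{i'+j'}\xi(i-i',j-j')$. Let $C_k$ collect the coefficients of $Y_k(z)$, so that $C_k\tilde x=Y_k(Rz)\xi$.

Add one horizontal scalar state $r$, and take $u\in R^2$ and $F\in R^{2q\times2}$. The plant consists of (8) and
$$\begin{aligned}&\text{mode }0:&&\xi=Fe_1r,&&r^+=r/2,\\&\text{mode }k=1,\dots,N-1:&&\xi=G_k\tilde u,&&r^+=r/2+e_1^TF\tilde u,\qquad\tilde u=u+C_k\tilde x.\end{aligned}\tag{9}$$
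It has the form (1) with $x=(\tilde x,r)$.

**Theorem 1** Fix $\mathcal K$. For every edge loop $\gamma$ of length $L\ge3$ and every integer $\rho\ge3$, the plant (8)–(9) has $N$ modes, two inputs and $n\le cL^4$ states. Its matrices are rational and computable from $(\gamma,\rho)$, and the following statements hold.

**(i)** $\rho_{\rm LMI}\le\rho+b$, where the integer $b$ is computable from $\gamma$ alone.

**(ii)** If $a(\gamma)<\infty$, some controller (2) of order at most $a(\gamma)^c$, with the same matrices in all modes, tolerates the ratio $0$.

**(iii)** If a controller (2) of order $\nu$ tolerates the ratio $\rho$, then
$$a(\gamma)\le c(\nu+n)^3.\tag{10}$$
If (10) fails, the closed loop has exponentially divergent solutions for signals that satisfy (3) and have arbitrarily long dwell times.

**Proof** (i) Take $K^0=0$ and $K^k=[-C_k\ \ 0]$. Order the state with $r$ first and the register entries by increasing delay. Every matched closed-loop matrix is then lower triangular, with diagonal $(1/2,0,\dots,0)$.

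Let $W$ be diagonal, with weight 1 on $r$ and weight $\varepsilon^{i'+j'}$ on the register entries. As $\varepsilon\to0$, we have $\|W\hat A_{kk}W^{-1}\|\to1/2$ uniformly in $F$. So $P_{kk}=W^2$ satisfies (4) for any given $\alpha>1/4$.

The matrices $A_s,B_s,G_k,C_k$ do not depend on $\rho$. We can therefore compute an integer $b\ge1$ from $\gamma$ such that $\|\hat A_{kl}\|<2^{b-1}R$ for all $k,l,F$. Take $P_{kl}=I$ and $\beta=4^{\rho+b}$, and let $\alpha$ decrease to $1/4$.

(ii) Take $X$ from Lemma 6(i). Since $X(0)=0$, we can write $X=z_1X'+z_2X''$ with polynomial matrices $X',X''$. The plant state contains $Rz_1\xi$ and $Rz_2\xi$. A controller that stores their past values in its own register can output $u=X(Rz)\xi$, and its order is at most $a(\gamma)^c$.

For $m\ge D_0$, extend the solution by zero outside the quadrant; the equations then hold on whole antidiagonals. Consider an interval on which $\sigma=k\ge1$. After a bounded number of steps both registers contain only past values of $\xi$ from this interval, so
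$$\big(I-(X+Y_k)(Rz)\,G_k\big)\tilde u=0 .$$
This polynomial matrix has determinant 1. Multiplying by its adjugate shows that $\tilde u=0$ after a further bounded number of steps. The registers then empty, and $r$ halves at each step.

On an interval with $\sigma=0$, the state $r$ halves at each step and $\|\xi\|\le|r|$. Thus in every mode, over $\ell$ steps, the sum of squared states on an antidiagonal is multiplied by at most $C4^{-\ell}$. Here $C\ge1$ does not depend on $F$. Every $\tau_a>\log_4C$ gives exponential stability. The lags are irrelevant, because the controller does not use $\sigma'$.

(iii) Fix $k\ge1$, freeze $\sigma=k$, $\sigma'=0$ and $F=0$, and add a test signal, so that $\xi=G_k\tilde u+\xi_0$. With zero boundary values we have $r=0$ and $u=X(Rz)\xi$. Here $X(Rz)$ is the transfer matrix of the register followed by mode $0$ of the controller. It does not depend on $k$, and $X(0)=0$. Its numerators and common denominator have degree at most $\nu+2d_0\le\nu+n$.

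Write the response as $\tilde u=W_k(Rz)\xi_0$, where $W_k=\sum W_{k,ij}z_1^iz_2^j$ is a formal power series. Then $(I-(X+Y_k)G_k)W_k=X+Y_k$, and consequently
$$W_1=X,\qquad\big(I-(X+Y_k)G_k\big)(I+W_kG_k)=I.\tag{11}$$

Suppose the coefficients of all the $W_k$ are bounded. Then the series converge on the open unit bidisc, which contains $S$. By (11), $X$ is continuous on $S$ and no $\chi_k$ vanishes there. Lemma 6(ii) gives (10).

Otherwise there are $k$ and pairs $(i_0,j_0)$, with $\Delta=i_0+j_0$ arbitrarily large, such that $\|W_{k,i_0j_0}\|\ge1$. Choose unit vectors $\phi,\psi$ with $\psi^TW_{k,i_0j_0}\phi\ge1$. We construct a divergent solution.

Put $T=(\rho+1)\Delta$. The plant starts in mode $0$. For $\kappa=1,2,\dots$, it enters mode $k$ at $\kappa T+1$ and returns to mode $0$ after $2\Delta$ steps. The controller follows each entry with lag $\Delta$ and each return with lag $0$. All dwell times are at least $2\Delta$, and (3) holds with $D_0=0$.

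Define sites
$$P_1=(T,0),\qquad P'_\kappa=P_\kappa+(i_0,j_0),\qquad P_{\kappa+1}=P'_\kappa+(\rho\Delta,0).$$
The site $P_\kappa$ lies on the last antidiagonal of a mode-$0$ interval. The site $P'_\kappa$ lies on the last antidiagonal of the following mismatched period. Set
$$F(P_\kappa)=\epsilon_\kappa\phi e_1^T,\qquad F(P'_\kappa)=e_1\psi^T,\qquad\epsilon_\kappa=\pm1,$$
and $F=0$ elsewhere. Let $r(0,0)=1$ be the only nonzero boundary value. Then $r(P_1)=2^{-T}$.

At $P_\kappa$ the register receives the impulse $\epsilon_\kappa r(P_\kappa)\phi$. This impulse propagates through the frozen loop considered above, and contributes $\epsilon_\kappa r(P_\kappa)R^\Delta W_{k,i_0j_0}\phi$ to $\tilde u(P'_\kappa)$. Its $\psi$-component passes to $r$ and is halved $\rho\Delta-1$ times on the way to $P_{\kappa+1}$. By linearity,
$$r(P_{\kappa+1})=\bar r_\kappa+\epsilon_\kappa\,2^{1-\rho\Delta}R^\Delta\big(\psi^TW_{k,i_0j_0}\phi\big)\,r(P_\kappa),$$
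where $\bar r_\kappa$ and $r(P_\kappa)$ depend only on the earlier signs.

Choose each $\epsilon_\kappa$ in turn so that the two terms do not have opposite signs. Then $|r(P_{\kappa+1})|\ge2^\Delta|r(P_\kappa)|$, and the solution diverges exponentially. Since $\Delta$ is arbitrarily large, no $\tau_a$ satisfies Definition 2. ∎

**Remark 2** The two cases are far from marginal. For a contractible loop, one controller makes the register deadbeat in all the modes $k\ge1$. For any other loop, every controller leaves one of these modes with an impulse response of size at least $R^m$ for infinitely many $m$, and $R$ is as large as we wish.

**Remark 3** The restriction to controllers (2) is essential. On these plants, a time-varying controller that cycles slowly through the gains $K^k$ also empties the register in every mode $k\ge1$, in the spirit of periodic compensation [19]. We make no claim about time-varying or nonlinear controllers. The number $N$ has not been optimized, and the dwell time in (ii) may be very large.

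**Corollary 1** There is an integer $N$ for which the following hold on the class of rational plants (1) that have $N$ modes, two inputs and a solution of (4). Let $\varepsilon>0$ and $\rho_0>0$ be rational.

**(i)** No algorithm distinguishes $\rho^*=0$ from $\rho^*\ge\rho_0$.

**(ii)** Suppose an algorithm halts on every plant in the class and returns a rational upper bound for $\rho^*$. Then there is a plant with $\rho^*=0$ on which it returns at least $\max\{\rho_0,\ \rho_{\rm LMI}/(1+\varepsilon)\}$.

**(iii)** Among the plants with $\rho^*=0$, the least order of a controller (2) that tolerates the ratio $\rho_0$ is not bounded by any computable function of the plant.

**Proof** Take $\mathcal K$ from Lemma 2. Given $\gamma$, compute $b$, choose an integer $\rho\ge\max\{3,\rho_0,b/\varepsilon\}$, and form the plant. By Theorem 1, $\rho_{\rm LMI}\le(1+\varepsilon)\rho$. Moreover, $\rho^*=0$ if $a(\gamma)<\infty$, and $\rho^*\ge\rho$ otherwise. This proves (i).

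The algorithm in (ii) returns at least $\rho$ on every noncontractible loop. If it returned less than $\rho$ on every contractible loop, it would decide contractibility. Hence it returns at least $\rho$ for some contractible loop, which proves (ii).

A controller that tolerates $\rho_0$ also tolerates $\rho$. By (10), a computable bound in (iii) would give a computable bound on every finite $a(\gamma)$. A finite search over sequences of moves would then contradict Lemma 2. ∎

## 4. Examples

**Example 1** Let $\mathcal K$ be the boundary of a triangle and let $\gamma$ go around it once. Then $a(\gamma)=\infty$. We obtain plants of one fixed size such that, for every integer $\rho\ge3$,
$$\rho\le\rho^*\le\rho_{\rm LMI}\le\rho+b$$
with an absolute constant $b$. On this family, the static design of [4] is within an additive constant of the best controller (2) of any order.

For the remaining examples, let $\mathcal K$ triangulate the complex of a finite group presentation. A trivial word of length $\ell$ and van Kampen area $\mathcal A$ gives a loop with $L\le c\ell$, whose filling area is within constant factors of $\ell+\mathcal A$; see [20].

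**Example 2** In the group $\langle\mathsf s,\mathsf t\mid\mathsf t\mathsf s\mathsf t^{-1}=\mathsf s^2\rangle$, the commutator of $\mathsf t^\ell\mathsf s\mathsf t^{-\ell}$ and $\mathsf s$ is trivial and has area $2^{\Theta(\ell)}$ [21]. The resulting plant has $O(\ell^4)$ states. Order zero suffices for every ratio above $\rho+b$. For every ratio in $[0,\rho]$, the least order is $2^{\Theta(\ell)}$.

**Example 3** The Dehn function of the group $\langle\mathsf s,\mathsf t\mid(\mathsf t\mathsf s\mathsf t^{-1})\mathsf s(\mathsf t\mathsf s\mathsf t^{-1})^{-1}=\mathsf s^2\rangle$ outgrows every fixed tower of exponentials [21, 22]. Take trivial words of maximal area for their length, and take $\rho\ge\max\{3,b/\varepsilon\}$. These plants have $\rho^*=0$, and static gains tolerate every ratio above $(1+\varepsilon)\rho$. Yet the order needed to reach the ratio $\rho$ is not bounded by any fixed tower of exponentials in $n$.

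## 5. Conclusion

For linear controllers whose matrices depend only on the delayed mode, the ratio condition of [4] can be nearly necessary, and it can also be entirely superfluous. No algorithm tells these cases apart, even with two inputs and a fixed number of modes. On the plants constructed here, the order needed to remove the condition is polynomially related to the filling area of a loop, up to the plant dimension. The construction uses the quadratic term of a $2\times2$ determinant and many auxiliary modes. It does not settle whether the optimal ratio can be approximated for single-input plants or for plants with two modes.
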